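# The Computational Price of Label Noise in Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that an adversary corrupts a fraction $\xi$ of the triplets from which a Mahalanobis metric on $\mathbb R^D$ is learnt. With unlimited computation, error $O(\xi)$ is attainable on every distribution. We determine what is attainable in polynomial time. The best factor multiplying $\xi$ is essentially $D^2$ in general, and essentially $D$ when the clean triplets have a constant relative margin. One cutting-plane algorithm achieves both factors, and neither exponent can be lowered unless NP = RP. The lower bounds come from a new reduction, based on lossless expanders, that does not use the PCP theorem. It also shows that the minimum number of errors of a halfspace in $\mathbb R^d$ is NP-hard to approximate within $d^{1-\eta}$, for every $\eta>0$. This matches the exponent of the classical $O(d)$ approximation.**

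***Index Terms*— Distance metric learning, label noise, hardness of approximation, halfspaces, lossless expanders.**

## I. Introduction

Distance metric learning (DML) methods such as LMNN [1] fit a Mahalanobis matrix to triplets, each stating that one pair of points is closer than another. Labels collected from the web or from crowds make some of these statements false. A basic question is how much damage the false triplets must cause.

Wang and Tan [2] study this question for a Bayesian version of LMNN. They argue that each noisy triplet has limited influence, so that noise level $\xi$ adds about $C\xi$ to the generalization error. Their $C$ grows as the square root of the number of parameters, that is, linearly in the dimension $D$. It also contains norm bounds and an unspecified training constant, and the decay of the influence with the sample size is assumed. We ask for the smallest $C$ that any efficient metric learner can guarantee on all distributions. The question is computational, since constant $C$ is possible when time is unlimited [3], [4].

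One group of earlier methods obtains strong guarantees by restricting the problem. The noise is random [5]–[7], the data are log-concave [8], or the dimension is fixed [9]. A second group makes no such restriction and treats DML as linear classification. Subsampling [10], or deleting infeasible subsystems [11], gives a factor of about $d$ for $d$ parameters, hence about $D^2$ for a metric.

Known lower bounds are far smaller. Arora, Babai, Stern and Sweedyk [12] ruled out the factor $2^{\log^{1-\eta}d}$ for halfspaces, unless NP has quasi-polynomial algorithms. To our knowledge, all factors obtained since from worst-case assumptions are also $d^{o(1)}$ [11], [13]–[15]. Average-case and lattice assumptions give hardness for arbitrary hypotheses, again with factors far below $d$ [16], [17].

In this work we close the gap in the exponent.

| Problem | Achievable factor | NP-hard factor, for every $\eta>0$ |
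|---|---|---|
| Metrics, no margin | $O(D^2)$ | $D^{2-\eta}$ |
| Metrics, constant relative margin | $O(D)$ | $D^{1-\eta}$ |
| Halfspaces in $\mathbb R^d$ | $O(d)$ [11] | $d^{1-\eta}$ |

The three lower bounds are the main contribution, and the $O(D)$ upper bound also appears to be new. Thus the linear growth in $D$ suggested by [2] is the correct order under a relative margin, with no norm bound in the factor. Without a margin it is unattainable.

Our reduction applies a Sherali–Adams relaxation [18] to hashed partial sums, and decodes any sparse solution using the expanders of Guruswami, Umans and Vadhan [19]. Dispersers were used to prove near-linear inapproximability for other problems in [20], [21]. Self-composition goes back to [12], and near-linear integrality gaps for deep monotone circuits appear in [22]. We also recall a PCP-free proof of polynomial-factor hardness for lattice and binary decoding, announced by OpenAI in 2026, which reads short lists of code symbols from a sparse solution. Those problems have integrality or modular constraints that real inequalities lack, and we use no result from that work.

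Sec. II describes the model and the algorithm. Sec. III states the upper and lower bounds, Sec. IV treats halfspaces, and Sec. V concludes. The proofs are in the appendices.

## II. The Proposed Method

### A. Preliminary

A triplet consists of an anchor $x_i$, a similar point $x_j$ and a dissimilar point $x_l$. Only the differences $x=x_i-x_j$ and $z=x_i-x_l$ matter, so we write it as $(x,z)$. A symmetric matrix $A$ *satisfies it with margin* $\gamma\ge0$ if

$$z^TAz>(1+\gamma)\,x^TAx. \tag{1}$$

When no margin is mentioned, $\gamma=0$. Let $L_S(A)$ be the fraction of a multiset $S$ that $A$ violates, and $L_{\mathcal D}(A)$ the corresponding probability under a distribution $\mathcal D$. Put $M=D(D+1)/2$. Coordinates are integers of at most $b$ bits, which covers rational data after scaling.

*Definition 1 (Label Noise):* A distribution $\mathcal D$ is $\gamma$-clean if some $A^*\succeq0$ with $b$-bit integer entries satisfies all its triplets with margin $\gamma$. A training set with noise level $\xi$ consists of $N$ independent draws, at most $\xi N$ of which are replaced by an adversary who has seen them all.

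Our lower bounds need only an adversary who *swaps* $(x,z)$ to $(z,x)$, that is, exchanges the labels of $x_j$ and $x_l$.

*Definition 2 (Price of Label Noise):* An efficient learner has price $C(D)$ at margin $\gamma$ if the following holds for every $\gamma$-clean $\mathcal D$. Given $b,\xi,\epsilon$ and a training set of a size it chooses with noise level $\xi$, it runs in time $\mathrm{poly}(D,b,1/\epsilon)$. With probability at least $2/3$ it returns a symmetric matrix $A$ with

$$L_{\mathcal D}(A)\le C(D)\,\xi+\epsilon. \tag{2}$$

### B. Limiting the Influence of a Triplet

For vectors $v_i$ with weights $c_i$, and $\kappa>0$, define

$$\Sigma=\kappa I+\sum_i c_i^2v_iv_i^T,\qquad \mathrm{lev}_i=c_i^2v_i^T\Sigma^{-1}v_i. \tag{3}$$

Here $\Sigma$ is the posterior precision of a Gaussian linear model, and $\mathrm{lev}_i$ is the leverage of example $i$. Start with all $c_i=1$. While some leverage exceeds a threshold $\alpha$, halve the corresponding weight. This is a version of the reweighting in [23], and is related to the Forster transform [7].

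*Lemma 1:* If the $v_i$ span a space of dimension at most $p$, this procedure ends in polynomial time, and fewer than $4p/\alpha$ weights differ from 1. (Proof in Appendix A.)

### C. Training via Cutting Planes

Let $k\ge1$ bound the number of noisy triplets. We may assume $\gamma\le1$. Choose an integer $R\ge2$, of bit length $O(b+\log D)$, that bounds $\|A^*\|_F$ and all $\|x\|^2$ and $\|z\|^2$. For the $i$-th triplet $(x_i,z_i)$ write $\Phi_i=z_iz_i^T-x_ix_i^T$. Put

$$B=\min\{M,\ D/\gamma\},$$

with $B=M$ if $\gamma=0$. As in [6], we run the ellipsoid method with cuts formed from reweighted averages.

**Algorithm 1**

For each symmetric matrix $A$ proposed by the ellipsoid method:

1. If $A$ is not positive definite, find $v\ne0$ with $v^TAv\le0$ and answer with the cut $G=vv^T$.
2. Otherwise let $S_A$ be the set of violated triplets. If $|S_A|<33Bk$, output $A$ and stop.
3. Otherwise reweight $S_A$ with $\kappa=\alpha/(256R^2D)$ and answer as follows.
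   - If $B<M$, use $v_i=x_i$ and $\alpha=\gamma/(8k)$. The cut is $G=\sum c_i^2\Phi_i$.
   - If $B=M$, use $v_i=\mathrm{vec}\,\Phi_i$ and $\alpha=1/(8k)$. The cut is $G=\sum c_i\Phi_i$.

The gain in the first case comes from reweighting in $\mathbb R^D$ instead of in the parameter space.

## III. Theoretic Analysis

### A. Robustness Against Label Noise

*Theorem 1:* Suppose that $A^*$ satisfies all but at most $k$ training triplets with margin $\gamma$. Then Algorithm 1 runs in polynomial time and returns a positive definite matrix that violates fewer than $33Bk$ triplets. (Proof in Appendix B.)

### B. Generalization Error and Sample Complexity

*Theorem 2:* Let $\mathcal D$ be $\gamma$-clean. With $N=O\big((M\log(2/\epsilon)+\log(1/\delta))/\epsilon\big)$ triplets at noise level $\xi$, and $k=\lfloor\xi N\rfloor+1$, the output of Algorithm 1 satisfies

$$L_{\mathcal D}(A)\le68B\xi+\epsilon \tag{4}$$

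with probability at least $1-\delta$. (Proof in Appendix B.)

### C. Hardness in the Presence of Label Noise

The lower bounds pass through an intermediate problem.

*Definition 3 (Comparison System):* A comparison system has real variables $u_j$, including a *root* $u_0$ and $n$ other *marked* variables. It has a list of *comparisons* $u(I)\le u(J)$, where $I,J$ are disjoint, possibly empty, index sets and $u(I)=\sum_{j\in I}u_j$. A vector is a *$\Gamma$-loose solution* if $u_0>0$ and every comparison obeys

$$u(I)\le\Gamma u(J)+n^{-20}u_0. \tag{5}$$

A marked variable is *large* if it exceeds $n^{-2}u_0$.

The next lemma is the core of the paper.

*Lemma 2:* Fix an integer $\Gamma\ge1$ and $\eta_0\in(0,1/2)$. A 3-CNF formula can be transformed in polynomial time into a comparison system with $n$ marked variables, at most $n^9$ variables and at most $n^9$ comparisons, together with an integer $\ell\in[n^{1-\eta_0},n]$, such that:

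1. If the formula is satisfiable, there is an exact $0/1$ solution with $u_0=1$ and at most $n^{\eta_0}$ nonzero marked variables.
2. Otherwise every $\Gamma$-loose solution has more than $\ell$ large marked variables.

The number $n$ can be made larger than any prescribed constant. (Proof in Appendices C and D.)

Informally, the variables describe local distributions of hashed partial sums, arranged on a binary tree. If every hash has a short list of likely values, expansion forces the underlying partial sum into a small set. On that set a random hash is almost injective, so the sum can be recovered from one hash value. The decoding error grows by only a constant factor per level of the tree.

The gap in Lemma 2 is nearly linear in $n$, but the dimension can be $n^9$. Composition removes this loss, because only marked variables need new copies.

Fix an even integer $t\ge20/\eta_0$, and put $P=n^t$ and $\theta=n^{-2t-20}$. Start with one copy of the system at depth 0. Each marked variable of a copy at depth $j<t-1$ becomes the root of a new copy at depth $j+1$. From now on $u_0$ denotes the top root. The *composed system* consists of:

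- the comparisons of each depth-$j$ copy, repeated $\ell^{t-j}$ times;
- one *zero test* $u_i\le0$ for each of the $P$ marked variables at depth $t-1$;
- the empty comparison $I=J=\emptyset$, repeated $\ell^t$ times.

*Lemma 3:* The composed system has between $P$ and $n^{10}P$ variables, and between $P$ and $n^{10}P$ comparisons counted with multiplicity.

1. If the formula is satisfiable, some $0/1$ vector with $u_0=1$ satisfies everything except at most $P^{\eta_0}$ zero tests.
2. Otherwise, for every real vector with $u_0>0$, at least $\ell^t\ge P^{1-\eta_0}$ comparisons violate

$$u(I)\le\Gamma u(J)+\theta u_0. \tag{6}$$

(Proof in Appendix E.)

Storing the variables on the diagonal of $A$ gives triplets with any constant margin. Storing them throughout the matrix gives up the margin and doubles the exponent.

*Theorem 3:* Fix $\eta\in(0,1)$ and $\gamma\ge0$. Let $a=2$ if $\gamma=0$, and $a=1$ if $\gamma>0$. Given a multiset $S$ of triplets in $\mathbb Z^D$, it is NP-hard to distinguish the following cases.

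1. After at most a $D^{-a+\eta}$ fraction of $S$ is swapped, some $A^*\succeq0$ satisfies every triplet with margin $\gamma$.
2. Every real symmetric matrix $A$ has $L_S(A)\ge D^{-\eta}$.

This holds even when $|S|$, the coordinates and the integer entries of $A^*$ are bounded by a polynomial in $D$. (Proof in Appendix F.)

*Theorem 4 (Main Theorem):* For fixed $\gamma\ge0$, with $a$ as above, there is an efficient learner with price $O(D^a)$. Unless NP = RP, no efficient learner has price $O(D^{a-\eta})$ for any $\eta>0$. (Proof in Appendix G.)

### D. Summary

Theorem 4 places no restriction on the loss, regularizer or inference method. It covers point estimates, posterior means and posterior samples, whether or not they are positive semidefinite. It does not contradict bounds whose constants depend on norms and absolute margins, as those of [2] do. It shows that such constants cannot be removed for free.

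## IV. Other Variants: Halfspaces

*Theorem 5:* Fix $\eta\in(0,1)$. Given at most $d^{1+\eta}$ labeled points in $\mathbb Z^d$ with polynomially bounded coordinates, it is NP-hard to distinguish the following cases.

1. Some homogeneous halfspace misclassifies at most a $d^{-1+\eta}$ fraction.
2. Every affine halfspace misclassifies at least a $d^{-\eta}$ fraction.

(Proof in Appendix G.)

Since $\eta$ is arbitrary, the minimum number of errors is NP-hard to approximate within $d^{1-\eta}$ for every $\eta>0$. The same holds with the number of examples in place of $d$.

## V. Conclusion

We have determined the exponent of the price of adversarial label noise for efficient metric learning. It is 2 in general and 1 under a constant relative margin. For halfspaces it is 1.

The lower bounds concern learners that return a matrix or a halfspace, and target errors $D^{-\eta}$ with arbitrarily small $\eta$. They do not settle the noise tolerance for arbitrary hypotheses or for a fixed constant target error. The case of a margin that decays polynomially with $D$ also remains open.

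## Appendix A

*Proof of Lemma 1:*

Since $\mathrm{lev}_i\le c_i^2\|v_i\|^2/\kappa$, weight $i$ is halved $O(\log(2+\|v_i\|^2/(\kappa\alpha)))$ times. A halving decreases $\Sigma$ in the semidefinite order. It therefore divides that example's leverage by at most 4 and decreases no other leverage. So an example whose weight has ever been halved keeps leverage above $\alpha/4$. The leverages sum to $\mathrm{tr}(\Sigma^{-1}(\Sigma-\kappa I))\le p$, which gives the claim. ∎

## Appendix B

*Proof of Theorem 1:*

Call a triplet clean if $A^*$ satisfies it with margin $\gamma$. By integrality, such a triplet has $z^TA^*z-x^TA^*x\ge1$. Averaging this with (1) gives $z^TA^*z-(1+\gamma/2)x^TA^*x\ge1/2$.

Let $\mathcal B$ be the Frobenius ball of symmetric matrices with center $A^*+I/(16R)$ and radius $1/(32R)$. Every $A'\in\mathcal B$ is within $1/(8R)$ of $A^*$ in operator norm. Hence, for all clean triplets,

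$$\frac{I}{32R}\preceq A'\preceq2RI,\qquad z^TA'z-(1+\gamma/2)x^TA'x\ge\frac18. \tag{7}$$

We show that every cut satisfies $\langle G,A'\rangle>0\ge\langle G,A\rangle$ for all $A'\in\mathcal B$. This is clear in step 1. In step 3 the second inequality holds because all the triplets used are violated. In both cases of step 3 we have $4p/\alpha=32Bk$. By Lemma 1, more than $k$ weights equal 1, so some clean triplet in $S_A$ has weight 1.

*Case $B<M$.* That triplet has $z\ne0$. It also has $x\ne0$, since the positive definite matrix $A$ violates it. Thus

$$E:=\sum c_i^2x_i^TA'x_i\ge\frac1{32R}\ge\kappa\,\mathrm{tr}A'.$$

The leverage bound gives $c_i^2x_ix_i^T\preceq\alpha\Sigma$. So each term of $E$ is at most $\alpha(\kappa\,\mathrm{tr}A'+E)\le2\alpha E$. Dropping the noisy triplets, we get

$$\sum c_i^2z_i^TA'z_i\ge(1+\gamma/2)(1-2k\alpha)E=(1+\gamma/2)(1-\gamma/4)E>E.$$

*Case $B=M$.* Put $y_i=c_i\langle\Phi_i,A'\rangle$ and $E=\sum|y_i|\ge1/8$. By (3),

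$$y_i=c_iv_i^T\Sigma^{-1}\Big(\kappa\,\mathrm{vec}A'+\sum_jc_jv_jy_j\Big).$$

Cauchy–Schwarz gives $|y_i|\le\sqrt{\alpha\kappa}\,\|A'\|_F+\alpha E\le2\alpha E$. Only noisy triplets can have $y_i<0$. Hence $\sum y_i\ge(1-4k\alpha)E>0$.

Thus no cut removes any part of $\mathcal B$. Started from the ball of radius $2RD$, the ellipsoid method reaches a volume smaller than that of $\mathcal B$ after polynomially many cuts, using numbers of polynomial length [24, Ch. 3]. The algorithm must therefore stop in step 2 before then. ∎

*Proof of Theorem 2:*

Let $S^\circ$ be the sample before corruption. The output violates at most $34Bk$ of its triplets. The violation sets are halfspaces in $\Phi$, so they have VC dimension at most $M$. The relative VC inequality [25] states that, with probability at least $1-\delta$, all $A$ satisfy

$$L_{\mathcal D}(A)\le2L_{S^\circ}(A)+O\!\left(\frac{M\log(2eN/M)+\log(1/\delta)}N\right).$$

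Since $k\le\xi N+1$ and $B\le M$, this gives (4). ∎

## Appendix C

*Proof of Lemma 2, construction and part 1:*

**A vector sum problem.** Introduce one binary coordinate for each Boolean variable and each pair of clauses that contain it. For each assignment to the variables of clause $i$ that satisfies it, form a vector. It carries the assigned value in every coordinate involving clause $i$, and zero elsewhere. Let $V_i$ be the set of these at most eight vectors. The formula is satisfiable exactly when

$$0\in V_1+\dots+V_m\quad\text{over }\mathbb F_2. \tag{8}$$

By adding zero coordinates and sets $\{0\}$, we may assume that there are $m$ sets in $\mathbb F_2^m$, where $m$ is a sufficiently large power of two.

**Hash functions.** We use the following result [19, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $m$ over $\mathbb F_Q$. For a polynomial $f$ of degree less than $m$ and a *seed* $\sigma\in\mathbb F_Q$, put

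$$h_\sigma(f)=\big((f^{\beta^i}\bmod E)(\sigma)\big)_{i=0}^{r-1}\in\mathbb F_Q^r.$$

Then every set $Y$ of at most $\beta^r$ such polynomials satisfies

$$\sum_\sigma|h_\sigma(Y)|\ge\big(Q-(m-1)(\beta-1)r\big)|Y|.$$

Define constants that depend only on $\Gamma$:

$$g=2\Gamma,\qquad\Lambda=11g^4,\qquad c=\lceil\log_2\Lambda\rceil+1.$$

For a constant $r$ chosen below, put

$$\beta=m^r,\quad Q=m^{r+c+2},\quad K=\beta^r,\quad\ell=K/4,\quad\zeta=m^{-c}.$$

Identify $\mathbb F_2^m$ with the polynomials that have $0/1$ coefficients. Since $\beta$ and $Q$ are powers of two, each $h_\sigma$ is additive, as observed in [26]. The field and $E$ can be constructed in deterministic polynomial time [27]. For a uniform seed and $m\ge r$,

$$\mathbb E_\sigma|h_\sigma(Y)|\ge(1-\zeta)|Y|\qquad\text{whenever }|Y|\le K. \tag{9}$$

**Registers and rules.** Take a complete binary tree with leaves $1,\dots,m$. For a node $W$, let $V_W$ be the sumset of the $V_i$ below it. Each leaf $i$ has a *register* $a_i$ with values in $V_i$. Each node $W$ and seed $\sigma$ have a register $s_{W,\sigma}$ with values in $\mathbb F_Q^r$. The *rules* are

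$$s_{i,\sigma}=h_\sigma(a_i),\qquad s_{W,\sigma}=s_{W',\sigma}+s_{W'',\sigma},\qquad s_{\mathrm{top},\sigma}=0, \tag{10}$$

where $W',W''$ are the children of $W$ and top is the root of the tree. An assignment to a set $T$ of registers is *legal* if it obeys every rule whose registers all lie in $T$.

**The system.** There is one variable $u_{T,\omega}$ for each set $T$ of at most eight registers and each legal assignment $\omega$ to it. The root is the variable for $T=\emptyset$. The marked variables are those with $|T|=1$. The comparisons are $0\le u_{T,\omega}$, together with both directions of

$$u_{T',\omega'}=\sum_{\omega\text{ extends }\omega'}u_{T,\omega} \tag{11}$$

for all $T'\subsetneq T$ and all legal $\omega'$.

There are at most $3mQ$ registers, and $Q^r\le n\le3mQ^{r+1}$. As $r$ grows with $c$ fixed, both $\log_mn$ and $\log_m\ell$ are $r^2+O(r)$, whereas $\log_m(3mQ)=O(r)$. A large constant $r$ therefore gives $3mQ\le n^{\eta_0}$ and $n^{1-\eta_0}\le\ell\le n$. There are at most $n^8$ variables and $O(n^8)$ comparisons, so the size bounds hold for large $m$. The construction takes polynomial time.

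If (8) holds, choose $a_i$ that sum to zero and fill all registers according to (10). The indicators of the restrictions of this assignment form an exact solution. It has one nonzero marked variable per register. ∎

## Appendix D

*Proof of Lemma 2, part 2:*

Let $u$ be a $\Gamma$-loose solution with at most $\ell$ large marked variables, scaled so that $u_0=1$. We prove (8).

**Transferring bounds.** By (5), every variable is at least $-n^{-20}$. Let $\mu_T$ be the measure that gives each legal assignment $\omega$ the mass $\max(u_{T,\omega},0)$. After passing to positive parts, (5) holds with additive term $2n^{-11}$.

Let $T'\subseteq T$, and let $\mathcal E$ be an event determined by the registers in $T'$. Sum the loose form of (11) over the at most $n^8$ assignments in $\mathcal E$. Since $1/n\le\zeta$, we obtain

$$\mu_T(\mathcal E)\le\Gamma\mu_{T'}(\mathcal E)+\zeta,\qquad\mu_{T'}(\mathcal E)\le\Gamma\mu_T(\mathcal E)+\zeta. \tag{12}$$

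So any upper bound that is at least $\zeta$ can be *transferred* between $T'$ and $T$ at the cost of a factor $g$. The same is true of bounds averaged over seeds. Taking $T'=\emptyset$ shows that every $\mu_T$ has total mass between $1/g$ and $g$.

**Claim.** For each node $W$ of height $j$, there are a seed $\rho_W$ and a map $\psi_W:\mathbb F_Q^r\to V_W$ such that

$$\mathbb E_\tau\,\mu_{\{s_{W,\rho_W},\,s_{W,\tau}\}}\big[h_\tau(\psi_W(s_{W,\rho_W}))\ne s_{W,\tau}\big]\le\Lambda^{j+1}\zeta. \tag{13}$$

We use induction on $j$, and write $e=\Lambda^j\zeta$.

*Step 1: a candidate for the partial sum.* If $W$ is the leaf $i$, put $T^*=\{a_i\}$, $X=a_i$ and $T_\tau=T^*\cup\{s_{W,\tau}\}$. If $W$ has children $W',W''$, put

$$T^*=\{s_{W',\rho_{W'}},\,s_{W'',\rho_{W''}}\},\qquad X=\psi_{W'}(s_{W',\rho_{W'}})+\psi_{W''}(s_{W'',\rho_{W''}}),$$

$$T_\tau=T^*\cup\{s_{W',\tau},\,s_{W'',\tau},\,s_{W,\tau}\}.$$

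In both cases $X$ is a function of the registers in $T^*$, takes values in $V_W$, and satisfies

$$\mathbb E_\tau\,\mu_{T_\tau}[h_\tau(X)\ne s_{W,\tau}]\le2ge. \tag{14}$$

At a leaf, this event is illegal. At an internal node, additivity and (10) show that it implies the event in (13) for one of the children. Each of those two bounds is $e$, and we transfer them to $T_\tau$.

*Step 2: the candidate lies in a small set.* Let $\mathcal L_\tau$ be the set of values of $s_{W,\tau}$ whose marked variables are large. Then $|\mathcal L_\tau|\le K/4$. Define

$$Y=\{v\in\mathbb F_2^m:\ h_\tau(v)\in\mathcal L_\tau\text{ for at least half of the seeds }\tau\}.$$

A subset $Y'\subseteq Y$ of size $K$ would have $\mathbb E_\tau|h_\tau(Y')|\le K/4+K/2$, contrary to (9). Hence $|Y|<K$.

The values of $s_{W,\tau}$ outside $\mathcal L_\tau$ have total mass at most $n\cdot n^{-2}\le e$. Transfer this bound to $T_\tau$, add (14), and transfer to $T^*$. This gives

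$$\mathbb E_\tau\,\mu_{T^*}[h_\tau(X)\notin\mathcal L_\tau]\le3g^2e.$$

By the definition of $Y$,

$$\mu_{T^*}[X\notin Y]\le6g^2e. \tag{15}$$

*Step 3: one hash determines the candidate.* List $Y\cap V_W$ as $v_1,v_2,\dots$, in nonincreasing order of $\pi_i=\mu_{T^*}[X=v_i]$. Let $\varphi_\sigma(s)$ be the first $v_i$ with $h_\sigma(v_i)=s$. If there is none, let it be any element of $V_W$.

Let $q_i$ be the fraction of seeds at which $v_i$ collides with an earlier element. By (9), for every $i$,

$$q_1+\dots+q_i=i-\mathbb E_\sigma|h_\sigma(\{v_1,\dots,v_i\})|\le\zeta i.$$

Since the $\pi_i$ are nonincreasing, summation by parts gives $\sum\pi_iq_i\le\zeta\sum\pi_i\le g\zeta$. Together with (15),

$$\mathbb E_\sigma\,\mu_{T^*}[\varphi_\sigma(h_\sigma(X))\ne X]\le7g^2e. \tag{16}$$

Here it is essential that the measure $\mu_{T^*}$ does not depend on $\sigma$.

*Step 4: choosing the new seed.* The set $T_\sigma\cup T_\tau$ has at most eight registers. If $h_\tau(\varphi_\sigma(s_{W,\sigma}))\ne s_{W,\tau}$, then at least one of the following holds:

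$$h_\sigma(X)\ne s_{W,\sigma},\qquad\varphi_\sigma(h_\sigma(X))\ne X,\qquad h_\tau(X)\ne s_{W,\tau}.$$

Transfer (14) and (16) to $T_\sigma\cup T_\tau$. Averaged over independent $\sigma$ and $\tau$, the mass of the union is at most $g(4ge+7g^2e)\le11g^3e$. One more transfer, to $\{s_{W,\sigma},s_{W,\tau}\}$, gives the bound $\Lambda e$. Some $\sigma$ does at least as well as the average. Taking $\rho_W=\sigma$ and $\psi_W=\varphi_\sigma$ proves the claim.

**The top node.** Its height is $\log_2m$, so the right side of (13) is $\Lambda m^{\log_2\Lambda-c}\le\Lambda/m$. The only legal assignment gives both registers the value zero, and it has mass at least $1/g$. Therefore $v=\psi_{\mathrm{top}}(0)$ has $h_\tau(v)\ne0$ for at most a fraction $g\Lambda/m<1/2$ of the seeds.

If $v\ne0$, then (9) applied to $\{0,v\}$ shows that this fraction is at least $1-2\zeta>1/2$. Hence $v=0$. Since $v\in V_{\mathrm{top}}$, (8) holds. ∎

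## Appendix E

*Proof of Lemma 3:*

There are $n^j$ copies at depth $j$, and $\ell\le n$. So the numbers of variables and comparisons are at most $(tn^9+2)P\le n^{10}P$ for large $n$. The zero tests show that both are at least $P$.

For part 1, give the solution from Lemma 2 to the top copy and to every copy whose root is 1. Give the zero vector to every copy whose root is 0. At most $(n^{\eta_0})^t$ zero tests fail.

For part 2, call a copy at depth $j$ *active* if its root is at least $n^{-2j}u_0$. We show by downward induction on $j$ that the subtree of an active copy contains at least $\ell^{t-j}$ violations of (6).

If one of the copy's own comparisons violates (6), its multiplicity suffices. Otherwise the copy is a $\Gamma$-loose solution, because $\theta\le n^{-20}n^{-2j}$. By Lemma 2, at least $\ell$ of its marked variables exceed $n^{-2j-2}u_0$. If $j=t-1$, their zero tests violate (6). If $j<t-1$, they are roots of active copies with disjoint subtrees, and the induction hypothesis applies.

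The top copy is active, which completes the proof. ∎

## Appendix F

*Proof of Theorem 3:*

Take $\eta_0=\eta/6$. Each triplet below inherits the multiplicity of its comparison. Scaling by a common polynomially bounded integer makes all coordinates integral. Write $e_j$ for the coordinate vectors.

**Positive margin.** Choose an integer $\Gamma_0$ with $\Gamma:=\Gamma_0^2\ge1+\gamma$, and put $\vartheta=\theta/(3\Gamma_0)$. Let $D$ be the number of variables of the composed system, so that $P\le D\le P^{1+\eta_0}$. We represent $u_j$ by $A_{jj}$.

Fix a Hadamard matrix of order $H$ with $n^9<H\le2n^9$. For each comparison, assign distinct columns to the indices in $I\cup J\cup\{0\}$. Each row then supplies signs $\chi_j$ and a triplet

$$x=\sum_{j\in I}\chi_je_j,\qquad z=\Gamma_0\sum_{j\in J}\chi_je_j+\vartheta\chi_0e_0. \tag{17}$$

Suppose that the formula is satisfiable, and take $A^*=\mathrm{diag}(u)$ with $u$ from Lemma 3. A satisfied comparison gives

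$$z^TA^*z\ge\Gamma u(J)+\vartheta^2>\Gamma\,x^TA^*x.$$

A failed zero test gives $x^TA^*x=1$ and $z^TA^*z=\vartheta^2<1/\Gamma$, so the swapped triplet has margin $\gamma$. The fraction swapped is at most $P^{-1+\eta_0}\le D^{-1+\eta}$.

Suppose that the formula is unsatisfiable, and let $A$ be symmetric. If $A_{00}\le0$, all triplets of the empty comparison are violated. Otherwise $u_0>0$. If all $H$ triplets of a comparison are satisfied, average their inequalities. The columns are orthogonal, so the off-diagonal terms cancel and

$$u(I)<\Gamma u(J)+(2\Gamma_0\vartheta+\vartheta^2)u_0\le\Gamma u(J)+\theta u_0.$$

By Lemma 3, in either case at least $\ell^t$ triplets are violated. Since $|S|\le n^{20}P\le P^{1+\eta_0}$, we get $L_S(A)\ge P^{-2\eta_0}\ge D^{-\eta}$.

**Zero margin.** Take $\Gamma=1$. Call a variable *upper* if it belongs to a copy of depth less than $t/2$. Give each upper variable a coordinate $j$, and represent it by $A_{0j}$. In particular $u_0=A_{00}$.

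Each copy at depth $t/2$ has an upper variable $j\ne0$ as its root. Represent the other variables in its subtree by entries $A_{jc}$, where $c$ runs over a further block of coordinates shared by all these subtrees. Add one last coordinate, denoted $*$. Then

$$P^{1/2}\le D\le2tn^9P^{1/2}+1\le P^{1/2+\eta_0}.$$

Because $A_{0j}=A_{j0}$, each comparison involves entries of a single row $i$. Thus $u(J)-u(I)=e_i^TAq$ for some $q\in\{0,\pm1\}^D$. Create the two triplets

$$x=e_i-q,\qquad z=e_i+q\pm\theta e_*.$$

For these,

$$z^TAz-x^TAx=4\big(u(J)-u(I)\big)\pm2\theta\,e_*^TA(e_i+q)+\theta^2A_{**}. \tag{18}$$

Also add $\ell^t$ copies of the triplet $(e_*,2e_0)$.

If the formula is satisfiable, fill the representing entries with the solution from Lemma 3. Set $A^*_{**}=1$, the other unspecified diagonal entries to $2D$, and all remaining entries to zero. The Schur complement of $A^*_{00}=1$ is diagonally dominant with positive diagonal, so $A^*\succeq0$. The cross term in (18) vanishes. Hence every triplet is satisfied, except those of failed zero tests, and these are satisfied after swapping. Their fraction is at most $P^{-1+\eta_0}\le D^{-2+6\eta_0}=D^{-2+\eta}$.

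Now let the formula be unsatisfiable. If the added triplet or a triplet of the empty comparison is violated, there are already $\ell^t$ violations. Otherwise $0<A_{**}<4u_0$. If both triplets of a comparison are satisfied, averaging (18) gives $u(I)<u(J)+\theta^2u_0$, which implies (6). Lemma 3 again gives $\ell^t$ violations. Since $|S|\le n^{20}P$, we get $L_S(A)\ge P^{-2\eta_0}\ge D^{-4\eta_0}\ge D^{-\eta}$. ∎

## Appendix G

*Proof of Theorem 4:*

The upper bound is Theorem 2. Suppose that a learner has price $O(D^{a-\eta})$, where we may assume $\eta<1$. Construct $S$ from Theorem 3 with $\eta/3$ in place of $\eta$. Run the learner, for its allotted time, on uniform draws from $S$ with

$$\xi=10D^{-a+\eta/3},\qquad\epsilon=\tfrac12D^{-\eta/3}.$$

Accept if its output has $L_S(A)<D^{-\eta/3}$. An unsatisfiable formula is never accepted.

For a satisfiable formula, let $\mathcal D$ be the uniform distribution on the corrected version of $S$. It is $\gamma$-clean. By Markov's inequality, with probability at least $9/10$ the sample differs from a sample of $\mathcal D$ by at most $\xi N$ swaps. So with probability at least $2/3-1/10>1/2$,

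$$L_S(A)\le L_{\mathcal D}(A)+D^{-a+\eta/3}\le O(D^{-2\eta/3})+\epsilon<D^{-\eta/3}$$

for large $D$. Thus 3-SAT is in RP. ∎

*Proof of Theorem 5:*

Use Lemma 3 with $\Gamma=1$ and $\eta_0=\eta/6$, and let $d$ be the number of variables. For each comparison put $\phi=\mathbf 1_J-\mathbf 1_I+\theta e_0$. Include $\phi/\theta$ with a positive label and $-\phi/\theta$ with a negative label. There are at most $2n^{10}P\le P^{1+\eta_0}\le d^{1+\eta}$ examples.

In the satisfiable case, the solution from Lemma 3 is a weight vector that errs only on failed zero tests. Their fraction is at most $P^{-1+\eta_0}\le d^{-1+\eta}$.

In the unsatisfiable case, an affine halfspace with weight vector $u$ can classify both $\pm\phi/\theta$ correctly only if $u\cdot\phi>0$. This inequality implies (6), and for the empty comparison it says $u_0>0$. Hence there are at least $\ell^t$ errors, which is a fraction of at least $P^{-2\eta_0}\ge d^{-\eta}$. ∎
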